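# Time Varying Multi-Player Bandits with Neither Communication nor Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ players who share $K$ arms, cannot communicate, and must never pull the same arm in the same round. Regret $\widetilde O(\sqrt T)$ is known to be achievable in this model when the mean rewards are fixed. We determine the optimal dynamic regret when they vary, up to logarithms and a polynomial in $m$ and $K$. With $L$ stationary segments, our algorithm has regret $\widetilde O((mK)^{3/2}\sqrt{LT})$, with no assumption on the gaps. Restarting earlier algorithms gives $L^{1/3}T^{2/3}$. With total variation $V$, the rate is $\sqrt T+V^{1/3}T^{2/3}$. Neither rate can be improved, even by a central controller. With high probability the players never collide, and this holds for every sequence of means, however fast it changes. When $L$ and $V$ are unknown, we obtain both rates with an additive $T^{2/3}$ term, still without collisions.

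## 1. INTRODUCTION

In a multi-player bandit problem, several players repeatedly choose among the same arms, and players who choose the same arm receive nothing. The standard application is a group of radios sharing a set of channels. Many algorithms coordinate the players by making them collide on purpose, so that collisions carry messages (Boursier and Perchet, 2024). This requires collisions to be tolerable and to have a predictable effect on what the players observe.

Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) showed that such signalling is unnecessary in a stationary environment. Players who share a random seed can achieve regret $\widetilde O(\sqrt T)$ without ever colliding. They stay coordinated because they all estimate the same fixed vector of means.

Channel qualities are rarely fixed, and time variation removes this source of agreement. An efficient learner seldom samples an arm that looks bad. When that arm improves, the players notice at different times. The first to notice samples it more, learns faster, and moves further from the others. A brief change may be seen by one player and missed by the rest. It is therefore unclear whether silent players can track changes at the single-player rate $\sqrt{LT}$, and whether they can do so without collisions.

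**Contribution:** We show that they can do both.

1. Given a bound on the amount of change, our algorithm has dynamic regret $\widetilde O\big((mK)^{3/2}\min\{\sqrt{LT},\ \sqrt T+V^{1/3}T^{2/3}\}\big)$ (Theorem 1). The dependence on $L$, $V$ and $T$ is optimal up to logarithms (Proposition 1).
2. The absence of collisions does not depend on that bound being correct. It holds with high probability for an arbitrary sequence of means.
3. With no knowledge of the amount of change, an extension attains the optimal rate in $V$ for $V\ge1$, and the optimal rate in $L$ for $L\ge T^{1/3}$ (Theorem 2).

To our knowledge, Theorem 1 is the first gap-free $\sqrt{LT}$ guarantee for players who can neither communicate nor learn anything from collisions.

## 2. RELATED WORKS

**Time Varying Multi-armed Bandits.** For one player, the optimal rates are $\sqrt{LT}$ (Auer et al., 2002) and $V^{1/3}T^{2/3}$ (Besbes et al., 2014). Randomly scheduled tests at many scales achieve them without knowledge of $L$ or $V$ (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). For several players, Wei and Srivastava (2018) analyze sliding-window index rules. These allow collisions, and their bounds depend on the smallest gap between arms. Muthirayan et al. (2022) obtain $\widetilde O(\sqrt{LT}/\Delta^2)$ in matching markets with minimum gap $\Delta$, where a central platform assigns the arms and restarts all players together.

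**Multi-player Bandits without Communication.** For fixed means, Bubeck and Budzinski (2020) treat two players and three arms. Bubeck et al. (2021) prove the collision-free bound $O(mK^{11/2}\sqrt{T\log T})$ in general, and Liu and Sellke (2022) characterize the attainable gap-dependent bounds. For adversarial rewards without collision information, Bubeck et al. (2020) obtain static regret of order $T^{1-1/(2m)}$. Gan (2026) improves this to order $\sqrt T$, even without shared randomness. In the model of these last two papers, a collision has a known effect on the observed reward. Our model does not assume this.

Restarting an algorithm with $\sqrt T$ static regret every $n$ rounds gives a dynamic regret bound of order $T/\sqrt n+Ln$. The best choice of $n$ yields $L^{1/3}T^{2/3}$. Moreover, a no-collision guarantee proved for fixed means says nothing about a period that contains a change.

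## 3. PROBLEM FORMULATION

There are $m\ge2$ players, $K>m$ arms and $T\ge2$ rounds. Section 3.1 describes the interaction, and Section 3.2 defines regret and the measures of change.

### 3.1 Preliminaries on Multi-player Bandits

In round $t$, each arm $a$ has a random reward $X_t(a)\in[0,1]$ with mean $\mu_t(a)$. Each player $i$ pulls an arm $a_{i,t}$.

**Definition 1 (Collision).** Player $i$ *collides* in round $t$ if $a_{i,t}=a_{i',t}$ for some $i'\ne i$.

A player who does not collide receives and observes $X_t(a_{i,t})$. A player who collides receives zero and observes a number in $[0,1]$ chosen by an adversary. The players observe nothing else and exchange no messages.

### 3.2 Learning with Time Varying Means

For $\nu\in[0,1]^K$, let $\mathrm{opt}(\nu)$ be the sum of its $m$ largest coordinates. The dynamic regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathrm{opt}(\mu_t)-\mathbb E\sum_{t=1}^T\sum_{i=1}^m\mu_t(a_{i,t})\,\mathbb I[i\text{ does not collide in round }t].
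$$
We measure change by
$$
L_T=1+\sum_{t=2}^T\mathbb I[\mu_t\ne\mu_{t-1}],\qquad V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty,\qquad S_T=\min\{L_T,\ 1+V_T^{2/3}T^{1/3}\}.
$$
Thus $\sqrt{S_TT}\le\min\{\sqrt{L_TT},\ \sqrt T+V_T^{1/3}T^{2/3}\}$.

**Assumption 1.**

(i) The means are fixed before play, and the vectors $X_1,\dots,X_T$ are independent.

(ii) Each player knows $m$, $K$, $T$ and its own index. The players share a source of randomness that is independent of the rewards.

This is the model of Bubeck et al. (2021), with the means allowed to vary. We assume nothing about the gaps between arms or about the size and spacing of changes. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\widetilde O$ hides powers of $\log(KT)$.

## 4. ALGORITHM AND RESULTS

Each player performs a bisection search for the $m$-th largest mean and keeps a score for every comparison in the search. Three mechanisms keep the scores of different players close. Exploration decreases gradually as a score grows. A restoring force on the score grows at the same rate as the variance of its updates. Finally, each score is capped by the confidence in the comparisons that precede it.

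### 4.1 Algorithmic Description

Set
$$
D=\lceil\log_2(KT)\rceil,\qquad \varepsilon=\frac1{4D^2},\qquad \zeta=\frac{\varepsilon^2}{300D},\qquad \omega=\frac{\varepsilon}{20D}.
$$
The algorithm has one parameter $\alpha\in[1/T,1]$, which determines
$$
R=\ln(1/\alpha),\qquad \eta=\frac{\zeta\alpha}{mK}.
$$

**The search tree.** The players draw a shared shift $u$ uniformly from $[0,1]$. Each node $x$ has a depth $|x|\le D$, an interval $I_x$ with midpoint $v_x$, a set $A_x$ of accepted arms, and a set $B_x$ of undecided arms. The root is $([-u,2-u],\emptyset,[K])$.

A node $x$ with $|x|<D$ has one child for each sign vector $\sigma\in\{\pm1\}^{B_x}$. Writing $B^+=\{a\in B_x:\sigma_a=1\}$, this child is
$$
\begin{cases}
(\text{upper half of }I_x,\ A_x,\ B^+)&\text{if }|A_x|+|B^+|\ge m,\\
(\text{lower half of }I_x,\ A_x\cup B^+,\ B_x\setminus B^+)&\text{otherwise.}
\end{cases}
$$
Every node satisfies $|A_x|<m\le|A_x|+|B_x|$, and $I_x$ has length $2^{1-|x|}$.

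**Seatings.** In each round, the players draw a shared uniformly random ordering of the arms. Let $Q_x$ consist of $A_x$ and the first $m-|A_x|$ arms of $B_x$ in this ordering. The players also draw a shared uniformly random bijection $f_{\rm root}:[m]\to Q_{\rm root}$.

For a child $y$ of $x$, define $f_y:[m]\to Q_y$ from $f_x$ as follows. Arms in $Q_x\cap Q_y$ keep their players. The player on the $k$-th smallest arm of $Q_x\setminus Q_y$ moves to the $k$-th smallest arm of $Q_y\setminus Q_x$.

**Scores.** Each player privately keeps a score $s_t(x,a)$ for every internal node $x$ and every $a\in B_x$. It represents evidence that the mean of $a$ exceeds $v_x$. All scores start at zero. The *support* of the child $y$ of $x$ with sign vector $\sigma$ is
$$
c_t(y)=\min_{a\in B_x}\sigma_as_t(x,a),\qquad\text{and}\qquad c_t(\mathrm{root})=R.
$$
In each round, the players draw a shared exponential variable $\theta_t$ with mean one. A player *admits* a node $y$ if $y$ is the root or
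$$
c_t(y)>\theta_t+|y|/D. \tag{1}
$$
The admitted nodes form a path from the root (Appendix A.1). Player $i$ selects the deepest admitted node $y$ and pulls $f_y(i)$.

Let $q_t(a)$ be the probability that the player pulls $a$, given its current scores. Write $\mathrm{clip}(z,r)$ for the projection of $z$ onto $[-r,r]$, and $z_+=\max\{z,0\}$. After observing a reward $X$, the player updates its scores from the root downward:
$$
\hat g_t(x,a)=\frac{(X-v_x)\,\mathbb I[a_{i,t}=a]}{q_t(a)},
$$
$$
s_{t+1}(x,a)=\mathrm{clip}\Big(s_t(x,a)+\eta\big(\hat g_t(x,a)-\alpha\sinh s_t(x,a)\big),\ c_{t+1}(x)_+\Big). \tag{2}
$$

> **Algorithm 1: Damped Bisection, for player $i$**
>
> **Input:** $\alpha$. Draw the shared shift $u$ and set all scores to zero.
>
> For $t=1,2,\dots$:
> 1. Draw the shared threshold $\theta_t$ and the shared seatings.
> 2. Select the deepest admitted node $y$, using (1).
> 3. Pull $f_y(i)$ and observe the reward.
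> 4. Update the scores by (2).

Nonzero scores occur along a single path, so the tree is never stored. A round takes $O(KD)$ arithmetic operations per player.

### 4.2 Regret Result

For $S\ge1$, define $\alpha(S)=\min\{1,\ D^3\sqrt{mKS/T}\}$.

**Theorem 1.** *Let Assumption 1 hold, and let every player run Algorithm 1 with parameter $\alpha(S)$.*

*(i) For every sequence of means, the probability that any collision occurs is at most $(KT)^{-4}$.*

*(ii) If $S_T\le S$, then $\mathrm{Reg}_T\le C(mK)^{3/2}D^5\sqrt{ST}$.*

For fixed means, this also improves the polynomial factor $mK^{11/2}$ of Bubeck et al. (2021), at the cost of more logarithms. The following standard lower bound shows that the dependence on the horizon and on the amount of change is optimal.

**Proposition 1.** *Consider any strategy, even a centralized one that observes all rewards. For each integer $1\le L\le T$, some instance with $L_T\le L$ has $\mathrm{Reg}_T\ge\sqrt{LT}/30$. For each $0<V\le T$, some instance with $V_T\le V$ has $\mathrm{Reg}_T\ge V^{1/3}T^{2/3}/30$.*

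**Proof of Theorem 1:** The proof rests on two lemmas, which are proved in the appendix. For use in Section 5, they allow player $i$ to use its own parameter $\alpha_i$, provided that
$$
\alpha,\alpha_1,\dots,\alpha_m\in[1/T,1]\quad\text{and}\quad|\alpha_i/\alpha-1|\le\omega\ \text{ for all }i. \tag{3}
$$
Define *reference scores* $\bar s_t$, with supports $\bar c_t$, by running (2) with parameter $\alpha$ and with $\hat g_t(x,a)$ replaced by $g_t(x,a)=\mu_t(a)-v_x$. Given $u$, these are deterministic. The first lemma says that every player stays close to them.

**Lemma 1.** *Under Assumption 1 and (3), consider a run of $n\le T$ rounds. With probability at least $1-(KT)^{-4}$, no collision occurs, and every player satisfies*
$$
|s_t(x,a)-\bar s_t(x,a)|\le\frac1{2D}\qquad\text{for all }t,x,a. \tag{4}
$$

The second lemma bounds the regret in terms of any piecewise constant approximation of the means.

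**Lemma 2.** *In the setting of Lemma 1, let $\nu_1,\dots,\nu_n\in[0,1]^K$ be any fixed sequence with $L(\nu)$ constant pieces. The regret of the run is at most*
$$
CmKD^2\Big(\alpha n+\frac{mKD^6L(\nu)}{\alpha}+\sum_{t=1}^n\|\mu_t-\nu_t\|_\infty\Big).
$$

For $\alpha=\alpha(N)$, it follows that the regret of the run is at most
$$
C(mK)^{3/2}D^5\Big(n\sqrt{N/T}+L(\nu)\sqrt{T/N}+\sum_{t=1}^n\|\mu_t-\nu_t\|_\infty\Big). \tag{5}
$$
When $\alpha(N)=1$, (5) follows instead from the trivial bound $mn$.

Part (i) of the theorem is contained in Lemma 1. For part (ii), apply (5) with $n=T$ and $N=S$. If $L_T\le S$, take $\nu=\mu$. Otherwise $V_T\le S^{3/2}T^{-1/2}$. In that case, cut $[T]$ into at most $2S$ intervals of length at most $\lceil T/S\rceil$, and let $\nu$ equal the first mean vector of each interval. Then $\sum_t\|\mu_t-\nu_t\|_\infty\le V_TT/S\le\sqrt{ST}$. ∎

**Remark 1 (Relation to Bubeck et al., 2021).** Several ingredients come from that paper: a tree of partial decisions with random thresholds, stopping early when a decision is close, and randomized seatings that are compatible along each edge. The term $-\sinh s$ is the first-order effect, in log-odds coordinates, of the fixed-share update of Herbster and Warmuth (1998). Auer et al. (2002) combine such an update with importance weighting. The new step is Lemma 1. Sufficient damping, together with the nested caps in (2), keeps players who see different samples in agreement under arbitrary changes of the means.

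## 5. EXTENSION TO UNKNOWN TIME VARIATION

If $S_T$ is unknown, the players must estimate it, and their estimates will differ. By (3), agreement up to a factor close to one is enough. We build such estimates from a smoothed count of changes.

The players restart Algorithm 1 together at fixed times, as in Muthirayan et al. (2022), and retune it at each restart. The count uses randomly scheduled tests at many scales, in the manner of Auer et al. (2019) and Wei and Luo (2021). The analysis uses Haar wavelet thresholding (Donoho and Johnstone, 1994).

Let $\gamma=T^{-1/3}$, and let $n$ be the power of two with $T^{2/3}\le n<2T^{2/3}$. Divide time into blocks of length $n$. A *window* is a dyadic subinterval of a block, of length at least two. Let $\chi_W$ equal $+1$ on the first half of a window $W$ and $-1$ on the second half.

A *survey* is a pair $(W,\ell)$, where $\ell$ is a power of two with $K\le\ell\le|W|$. Using shared randomness, each survey is scheduled independently with probability
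$$
p_{W,\ell}=\min\{1,\ \gamma|W|/\ell\}.
$$
A scheduled survey marks each round of $W$ independently with probability $\ell/|W|$. In a marked round, Algorithm 1 is paused, and each player $i$ pulls $f_{\rm root}(i)$ from a fresh seating. For each scheduled survey, player $i$ computes
$$
\hat h^i_{W,\ell}(a)=\frac K\ell\sum_{t\text{ marked by }(W,\ell)}\chi_W(t)X_t(a)\,\mathbb I[a_{i,t}=a].
$$
Define the smoothed indicator
$$
\phi_\ell(z)=\exp\Big(\min\Big\{0,\ \frac{\omega z}{6D}\sqrt{\frac\ell K}-3D\Big\}\Big).
$$
At the start of block $b$, player $i$ restarts Algorithm 1 with parameter $\alpha(N^i_b)$, where
$$
N_b^i=T^{1/3}+\sum_{\substack{(W,\ell)\text{ scheduled}\\\text{in earlier blocks}}}\frac{\phi_\ell(\|\hat h^i_{W,\ell}\|_\infty)}{p_{W,\ell}}. \tag{6}
$$
The exponential in $\phi_\ell$ turns small additive errors in the survey statistics into small relative errors in the count.

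**Theorem 2.** *Under Assumption 1, for every sequence of means, this procedure has no collision with probability at least $1-(KT)^{-3}$, and*
$$
\mathrm{Reg}_T=\widetilde O\Big(m^{3/2}K^{5/2}\big(\min\{\sqrt{L_TT},\ V_T^{1/3}T^{2/3}\}+T^{2/3}\big)\Big).
$$

Up to logarithms and the factor in $m$ and $K$, this matches Proposition 1 for all $V\ge1$ and for all $L\ge T^{1/3}$.

## 6. CONCLUSIONS AND FUTURE WORK

Players who neither communicate nor collide can track changing means at the centralized rate in $L$, $V$ and $T$. They never need to agree on when a change occurred, because each of them stays close to the same noiseless trajectory.

Our results leave three questions open. The first is the optimal dependence on $m$ and $K$. The second is whether the $T^{2/3}$ term in Theorem 2 can be removed, which matters when the amount of change is both small and unknown. The third is whether shared randomness is necessary for these rates.

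## REFERENCES

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- E. Boursier and V. Perchet. A survey on multi-player bandits. *JMLR*, 2024.
- S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.
- S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021.
- S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. *COLT*, 2020.
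- Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*, 2019.
- D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*, 2022.
- D. Muthirayan, C. Maheshwari, P. Khargonekar and S. Sastry. Competing bandits in time varying matching markets. arXiv preprint, 2022.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- L. Wei and V. Srivastava. On distributed multi-player multiarmed bandit problems in abruptly changing environment. *IEEE CDC*, 2018.

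## APPENDIX A. PROOF OF MAIN RESULTS

We analyze the *clean process*, in which each player observes $X_t(a_{i,t})$ even when it collides. If the clean process has no collision, then by induction on $t$ it coincides with the real process. We use $D\ge3$, $mK\ge6$ and $e^{-6D}\le(KT)^{-8}$ without further comment.

### A.1 Seatings and Sampling Probabilities

The seatings have two properties.

**(S1)** If $y$ is a child of $x$ and $i\ne i'$, then $f_x(i)\ne f_y(i')$. Indeed, either $f_y(i')\notin Q_x$ or $f_y(i')=f_x(i')$.

**(S2)** Given the ordering of the arms, $f_x(i)$ is uniform on $Q_x$, because $f_x$ is a fixed bijection composed with $f_{\rm root}$. Hence $\Pr[f_x(i)=a]\ge1/(mK)$ for every $a\in B_x$.

Now fix a player, and write $\alpha,R,\eta$ for its parameters. By (2), $|s_t(x,a)|\le c_t(x)_+$. Hence $c_t(y)\le c_t(x)_+$ for each child $y$ of $x$, and all scores lie in $[-R,R]$. Distinct siblings $y$ and $z$ have opposite signs on some arm, so
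$$
c_t(z)\le-c_t(y). \tag{7}
$$
It follows that the nodes of positive support form a path from the root, and so do the admitted nodes.

If $\theta_t\ge R$, the player selects the root. Therefore $q_t(a)\ge\alpha/(mK)$ for every arm. Since $|X-v_x|\le2$ and $\alpha\sinh R\le1/2$,
$$
|\eta\hat g_t|\le2\zeta,\qquad|\eta(\hat g_t-\alpha\sinh s_t)|\le3\zeta. \tag{8}
$$

Call $x$ *awake* at time $t$ if $c_t(y)>-3\zeta$ for every non-root node $y$ on the path from the root to $x$, including $x$. This is determined before round $t$.

**Lemma 3.** *Let $x$ be an internal node.*

*(a) If $c_{t+1}(x)>0$, then $x$ is awake at time $t$.*

*(b) If $x$ is awake at time $t$, then $q_t(a)\ge e^{-|s_t(x,a)|}/(mK)$ for all $a\in B_x$.*

*Proof.* (a) Every node on the path to $x$ has positive support at time $t+1$. Clipping never reverses a sign, and by (8) a score moves by at most $3\zeta$ before clipping. So each of these supports exceeded $-3\zeta$ at time $t$.

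(b) Suppose $\theta_t\ge|s_t(x,a)|$, which has probability $e^{-|s_t(x,a)|}$. No child of $x$ is admitted, since its support is at most $|s_t(x,a)|$. By (7), any sibling of a node on the path to $x$ has support below $3\zeta\le1/D$, so it is not admitted either. The player therefore selects $x$ or an ancestor of $x$. Arm $a$ is undecided at all these nodes, so (S2) gives the claim. ∎

### A.2 Proof of Lemma 1

Condition on $u$. Fix a player $i$ with parameters $\alpha_i,R_i,\eta_i$, and write $\alpha,R,\eta$ for the reference parameters. Put
$$
\rho=\alpha_i/\alpha=\eta_i/\eta,\qquad e_t(x,a)=s_t(x,a)-\rho\bar s_t(x,a).
$$
By (3) and $R\le D$, we have $|\rho-1|R\le\varepsilon/20$ and $|R_i-\rho R|\le|\ln\rho|+|\rho-1|R\le\varepsilon$. We show that, with high probability,
$$
|e_t(x,a)|\le(|x|+2)\varepsilon\qquad\text{for all }t,x,a. \tag{9}
$$

**Step 1: concentration.** For a pair $(x,a)$, which we suppress in the notation, define
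$$
Z_k^\pm=\mathbb I[x\text{ is awake at time }k]\Big(\pm\eta_i(\hat g_k-g_k)-\frac\varepsilon6\,\eta_i\alpha_ie^{|s_k|}\Big).
$$
Given the past, $\xi_k=\eta_i(\hat g_k-g_k)$ has mean zero, and $|\xi_k|\le3\zeta$. If $x$ is awake, Lemma 3(b) gives
$$
\mathbb E[\xi_k^2\mid\text{past}]\le4\eta_i^2mKe^{|s_k|}=4\zeta\eta_i\alpha_ie^{|s_k|}.
$$
Take $\lambda=\varepsilon/(24\zeta)$, so that $|\lambda\xi_k|\le1$ and $4\zeta\lambda^2=\lambda\varepsilon/6$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ yields $\mathbb E[e^{\lambda Z_k^\pm}\mid\text{past}]\le1$. Thus, for fixed $\tau\le t$,
$$
\Pr\Big[\sum_{k=\tau+1}^tZ_k^\pm\ge\varepsilon/2\Big]\le e^{-\varepsilon^2/(48\zeta)}\le e^{-6D}.
$$
Take a union bound over players, signs, arms, pairs $\tau\le t\le n$, and internal nodes $x$ with $\bar c_{t+1}(x)>0$. For each $t$ there are at most $D$ such nodes, and they are determined by $u$. This gives at most $2mKDT^2\le(KT)^4$ events. With probability at least $1-(KT)^{-4}$, none of them occurs. Assume this from now on.

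**Step 2: the first violation.** Suppose (9) fails. Choose the earliest time $t+1$ at which it fails, and a failing pair $(x,a)$ of smallest depth. Put $\delta=(|x|+1)\varepsilon$. By symmetry, assume $e_{t+1}>\delta+\varepsilon$.

Bound (9) holds at the parent of $x$ up to time $t+1$. If $x$ is the root, we have $|R_i-\rho R|\le\varepsilon$ instead. In both cases,
$$
|c_k(x)_+-\rho\bar c_k(x)_+|\le\delta\qquad\text{for }k\le t+1. \tag{10}
$$
If either cap in (10) is zero, then the corresponding score is zero, and so $|e_k|\le\delta$. Hence both caps are positive whenever $e_k>\delta$. In particular $\bar c_{t+1}(x)>0$, so the union bound in Step 1 covers $x$.

Let $\tau\le t$ be the last time with $e_\tau\le\delta$. It exists because $e_1=0$. For $\tau\le k\le t$ we have $e_{k+1}>\delta$, so $x$ is awake at time $k$ by Lemma 3(a).

Clipping commutes with multiplication by $\rho$, and it satisfies
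$$
\mathrm{clip}(z,r)-\mathrm{clip}(z',r')\le\max\{z-z',\ |r-r'|\}.
$$
Together with (10) and $e_{k+1}>\delta$, this gives
$$
e_{k+1}\le e_k+\xi_k-\eta_i\alpha\,(\rho\sinh s_k-\sinh\bar s_k)\qquad\text{for }\tau\le k\le t. \tag{11}
$$
Before clipping, the player's score moves by at most $3\zeta$, and $\rho\bar s$ moves by at most $5\eta_i/2\le\zeta$. Therefore $e_{\tau+1}\le\delta+4\zeta$.

**Step 3: the restoring force.** For $\tau<k\le t$ we have $e_k>\varepsilon$. Hence $s_k-\bar s_k\ge\varepsilon-|\rho-1|R\ge\varepsilon/2$. Since $\cosh z\ge e^{|z|}/2$,
$$
\sinh s_k-\sinh\bar s_k\ge\sinh s_k-\sinh(s_k-\varepsilon/2)\ge\frac\varepsilon4e^{|s_k|-\varepsilon/2}\ge\frac\varepsilon5e^{|s_k|}.
$$
Also $|(\rho-1)\sinh s_k|\le\varepsilon e^{|s_k|}/40$. As $\rho\le1.05$, we obtain
$$
\rho\sinh s_k-\sinh\bar s_k\ge\frac{7\varepsilon}{40}e^{|s_k|}\ge\frac{\rho\varepsilon}6e^{|s_k|}.
$$
So (11) gives $e_{k+1}\le e_k+Z_k^+$ for $\tau<k\le t$. Summing and using Step 1,
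$$
e_{t+1}\le\delta+4\zeta+\varepsilon/2\le\delta+\varepsilon.
$$
This contradiction proves (9). Consequently $|s_t-\bar s_t|\le(D+2)\varepsilon\le1/(2D)$, which is (4).

**Step 4: no collisions.** By (4), the supports that two players assign to a non-root node differ by at most $1/D$. Let $y$ be a deepest node selected by any player in round $t$. If $y$ is the root, all players use the same seating.

Otherwise, (1) shows that every player has $c_t(y)>\theta_t+(|y|-1)/D\ge0$. So $y$ lies on every player's path of positive support, and every player admits the parent of $y$. Each player therefore selects $y$ or its parent. By (S1), there is no collision. ∎

### A.3 Proof of Lemma 2

Put $d_t=\|\mu_t-\nu_t\|_\infty$. Passing from the real process to the clean one, and replacing $\mu_t$ by $\nu_t$, changes the regret by at most $1+2m\sum_td_t$. It remains to bound
$$
\sum_{i=1}^m\sum_{t=1}^n\mathbb E\big[\mathrm{opt}(\nu_t)/m-\nu_t(a_{i,t})\big]. \tag{12}
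$$
Whether (4) holds at time $t$ is determined before round $t$. By Lemma 1, the rounds at which it fails contribute at most $1$ to (12).

Fix a constant piece $P$, and write $\nu$ for the value of the sequence on $P$.

**Step 1: the correct path.** Let $x_0,\dots,x_D$ be the path from the root that uses the signs $\sigma_a=\mathrm{sign}(\nu(a)-v_{x_j})$ at $x_j$. Almost surely there are no ties. By induction on $j$, the arms in $B_{x_j}$ have values in $I_{x_j}$, those in $A_{x_j}$ have values above it, and all other arms have values below it.

If $y$ is $x_j$ or a descendant of it, then $A_{x_j}\subseteq Q_y\subseteq A_{x_j}\cup B_{x_j}$. Hence $\sum_{a\in Q_y}\nu(a)\ge\mathrm{opt}(\nu)-m2^{1-j}$. By (S2), given the past and $\theta_t$, the expected value of $\mathrm{opt}(\nu)/m-\nu(a_{i,t})$ is at most
$$
2^{1-D}+\sum_{j=0}^{D-1}2^{1-j}\,\mathbb I[i\text{ does not admit }x_{j+1}\text{ in round }t]. \tag{13}
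$$

**Step 2: recovery of the reference scores.** Fix $j<D$ and condition on $u$. Let $G\le1/2$ be the smallest distance from a coordinate of $\nu$ to the grid $-u+2^{-j}\mathbb Z$. This grid contains $v_{x_0},\dots,v_{x_j}$. Define
$$
w_t=\min_{1\le k\le j+1}\bar c_t(x_k),\qquad\psi(z)=z-\eta\alpha\sinh z.
$$
The function $\psi$ is odd and increasing on $[-R,R]$. For $k\le j$ and $a\in B_{x_k}$, let $\sigma_a$ be the sign used at $x_k$. The reference update gives, for $t\in P$,
$$
\sigma_a\bar s_{t+1}(x_k,a)\ge\min\{\psi(w_t)+\eta(G-d_t),\ \bar c_{t+1}(x_k)\}.
$$
Induction on $k$, starting from $\bar c_{t+1}(x_0)=R$, yields
$$
w_{t+1}\ge\min\{R,\ \psi(w_t)+\eta(G-d_t)\}. \tag{14}
$$

Suppose $G>\alpha$. Put $w^*=\ln(G/\alpha)\in(0,R)$ and $F_t=(w^*-w_t)_+\le2D$. For $z\le w^*$ we have $\alpha\sinh z\le G/2$. Thus
$$
\psi(w_t)\ge\psi(w^*-F_t)\ge w^*-F_t-\eta G/2,
$$
and (14) gives
$$
F_{t+1}\le(F_t-\eta G/2+\eta d_t)_+\le F_t-\frac{\eta G}2\,\mathbb I[F_t\ge1]+\eta d_t.
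$$
Summing over $P$ shows that at most $(4D/\eta+2\sum_{t\in P}d_t)/G$ rounds of $P$ have $F_t\ge1$.

In any other round at which (4) holds, the player has $c_t(x_{j+1})>w^*-2$. It then admits $x_{j+1}$ unless $\theta_t>w^*-3$, which has probability at most $e^3\alpha/G\le21\alpha/G$.

So the expected number of rounds of $P$ in which (4) holds and the player does not admit $x_{j+1}$ is at most
$$
\min\{T,\ Y_P/G\},\qquad\text{where }Y_P=\frac{4D}\eta+2\sum_{t\in P}d_t+21\alpha|P|.
$$
This also holds when $G\le\alpha$, since then $Y_P/G\ge|P|$.

**Step 3: averaging over the shift.** Each $\nu(a)+u$ is uniform modulo $2^{-j}$, so $\Pr[G\le g]\le K2^{j+1}g$. Since $Y_P\ge1$,
$$
\mathbb E\min\{T,Y_P/G\}\le Y_P\Big(1+\int_1^T\frac{K2^{j+1}}z\,dz\Big)\le K2^{j+1}D\,Y_P.
$$
Substitute this in (13), and sum over depths, players and pieces. Then (12) is at most $3+4mKD^2\sum_PY_P$. The lemma follows because $D/\eta=4800\,mKD^6/\alpha$. ∎

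### A.4 Proof of Theorem 2

Complete the last block by repeating $\mu_T$. The total length is then at most $3T$. There are at most $3T$ windows, at most $D$ window lengths, and at most $D$ surveys per window. Define
$$
h_W=\frac1{|W|}\sum_{t\in W}\chi_W(t)\mu_t,\qquad\kappa_W=\|h_W\|_\infty.
$$
Let $N_b$ be the count (6) with $\kappa_W$ in place of $\|\hat h^i_{W,\ell}\|_\infty$. Let $N_{\rm end}$ be its value after the last block, and put $H_b=\sqrt{T/N_b}$.

**Step 1: the players agree on the parameter.** Marked rounds have no collisions, and in them each player's arm is uniform on $[K]$. For a scheduled survey, $\hat h^i_{W,\ell}(a)$ is a sum of independent terms. Its mean is $h_W(a)$, its variance is at most $K/\ell$, and each centered term is bounded by $K/\ell\le1$. By Bernstein's inequality, with probability at least $1-2e^{-6D}$,
$$
|\hat h^i_{W,\ell}(a)-h_W(a)|\le\sqrt{12DK/\ell}+4DK/\ell\le6D\sqrt{K/\ell}.
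$$
This holds for all players, arms and surveys used in (6), except with probability $(KT)^{-4}$. On this event, each term of $N_b^i$ is within a factor $e^{\omega}$ of the corresponding term of $N_b$. So (3) holds in every block, with $\alpha=\alpha(N_b)$.

Condition on the schedule, the marks, and the seatings and rewards of the marked rounds. These are independent of the randomness used by Algorithm 1 and of the rewards in unmarked rounds. Lemmas 1 and 2 therefore apply to the unmarked rounds of each block. A union bound over the blocks gives the collision guarantee.

**Step 2: regret in a block.** Within a block, $\mu_t$ equals the block average plus $\sum_{W\ni t}\chi_W(t)h_W$. Obtain $\nu$ by keeping only the terms with $|W|\kappa_W>H_b$ and projecting onto $[0,1]^K$. Each kept window adds at most three breakpoints. Each dropped window adds at most $|W|\kappa_W$ to $\sum_t\|\mu_t-\nu_t\|_\infty$. By (5), the conditional regret in the unmarked rounds of block $b$ is at most
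$$
C(mK)^{3/2}D^5\Big(\frac n{H_b}+H_b+\sum_{W\text{ in block }b}\min\{|W|\kappa_W,\ H_b\}\Big). \tag{15}
$$

The expected number of marked rounds is at most $\sum_{W,\ell}p_{W,\ell}\,\ell\le3D^2T^{2/3}$.

Call block $b$ *ordinary* if $N_{b+1}\le2N_b$. Since $p_{W,\ell}\ge\gamma$, we have $N_{\rm end}/N_1\le1+3TD$. So at most $3D$ blocks are not ordinary. These blocks and the marked rounds together cost $\widetilde O(mT^{2/3})$. It remains to sum (15) over the ordinary blocks.

**Step 3: the count is not too large.** For a window length $w$, let
$$
M_w=\sum_{|W|=w}\min\{1,\sqrt w\,\kappa_W\}.
$$
The amplitude $\kappa_W$ is at most the variation of the means inside $W$. Hence $M_w\le\min\{L_T,\ \sqrt wV_T,\ 3T/w\}$. The minimum of the last two terms is at most $V_T^{2/3}(3T)^{1/3}$, so
$$
M_w\le2S_T,\qquad\sqrt wM_w=\sqrt{wM_w}\sqrt{M_w}\le\sqrt{6S_TT}. \tag{16}
$$
If $\sqrt{|W|}\,\kappa_W<1$, then $\phi_\ell(\kappa_W)\le e^{1-3D}$. By (16), at most $2DS_T$ other windows exist. Therefore
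$$
\mathbb EN_{\rm end}=T^{1/3}+\sum_{W,\ell}\phi_\ell(\kappa_W)\le T^{1/3}+1+2D^2S_T.
$$
There are at most $2T^{1/3}$ blocks, and $H_b\le T^{1/3}$. By Jensen's inequality,
$$
\mathbb E\sum_b\Big(\frac n{H_b}+H_b\Big)\le3\sqrt{T\,\mathbb EN_{\rm end}}+2T^{2/3}=\widetilde O\big(\sqrt{S_TT}+T^{2/3}\big). \tag{17}
$$

**Step 4: the count is not too small.** Let $\Gamma=18D^2\sqrt K/\omega=\widetilde O(\sqrt K)$, so that $\phi_\ell(z)=1$ for $z\ge\Gamma/\sqrt\ell$. Call $W$ *visible* if $\kappa_W\ge\max\{\Gamma/\sqrt{|W|},\gamma\}$. By (16), the invisible windows of each length $w$ satisfy
$$
\sum|W|\kappa_W\le\Gamma\sqrt wM_w+3\gamma T\le\Gamma\sqrt{6S_TT}+3T^{2/3}. \tag{18}
$$

For a visible window, let $\ell(W)$ be the smallest power of two that is at least $\Gamma^2/\kappa_W^2$. Then $K\le\ell(W)\le|W|$. If the survey $(W,\ell(W))$ is scheduled, it adds exactly $1/p_{W,\ell(W)}$ to the count.

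Group the visible windows into at most $D^2$ classes according to $(|W|,\ell(W))$. Fix a class, let $p$ be its common scheduling probability, and list its windows $W_1,W_2,\dots$ in time order. By (16), there are at most $2S_T$ of them.

Call $W_k$ *early* if $p<1$ and $k<48D/p$. When $p<1$, each window $W$ of the class satisfies
$$
|W|\kappa_W=\frac{p\,\ell(W)\kappa_W}\gamma\le\frac{2p\Gamma^2}{\gamma\kappa_W}\le2p\Gamma^2T^{2/3}.
$$
So the early windows of the class contribute at most $96D\Gamma^2T^{2/3}$ to the sums in (15).

If $W_k$ is not early, then at least $kp/2$ of the first $k$ surveys of the class are scheduled, except with probability $e^{-6D}$. This is the Chernoff bound when $p<1$, and it is certain when $p=1$. By a union bound, it holds for all classes and all such $k$, except with probability $(KT)^{-4}$.

On this event, suppose $W_k$ is not early and lies in an ordinary block $b$. Then $N_b\ge N_{b+1}/2\ge k/4$, so $H_b\le2\sqrt{T/k}$. These windows of the class contribute at most
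$$
\sum_{k\le2S_T}2\sqrt{T/k}\le4\sqrt{2S_TT}.
$$

Summing over classes and adding (18), the window sums in (15) total $\widetilde O(\sqrt{KS_TT}+KT^{2/3})$ over the ordinary blocks. The exceptional events contribute $O(1)$ to the regret. Together with (17), this proves the theorem. ∎

### A.5 Proof of Proposition 1

Cut time into segments of length $n$, with the last possibly shorter, and put $\delta=1/(8\sqrt n)$. Rewards are independent Bernoulli variables. Give $m-1$ arms mean $1$, give two special arms means $1/2\pm\delta$, and give all other arms mean $0$. In each segment, an independent fair coin decides which special arm is better.

A round has regret at least $2\delta$ unless the better special arm is pulled and the worse one is not. The Kullback–Leibler divergence between the two possible laws of all rewards in a segment is at most $8n\delta^2/(1/4-\delta^2)<0.54$. By Pinsker's inequality, in each round any strategy fails to single out the better arm with probability at least $1/5$. Its average regret is therefore at least $2\delta T/5=T/(20\sqrt n)$.

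Taking $n=\lceil T/L\rceil$ gives $L_T\le L$ and the first claim. Taking $n=\lceil(T/V)^{2/3}\rceil$ gives $V_T\le2\delta T/n\le V$ and the second. ∎
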